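# Histogram driven image segmentation: on a factor 4/3 approximation and its limits

Claude

*Autonomous unpublished manuscript*

## 1 Integral Solutions by Thresholding

We start from the segmentation model of Motwani et al. [1]. The $n$ voxels are partitioned into bins $B_1,\dots,B_\beta$. Bin $b$ has $N_b$ voxels and a target count $h_b\ge0$ (written $\hat{\mathcal H}_b$ in [1]). All data are rational, the weights $c_{ij},w_{j0},w_{j1}$ are non-negative, and $\lambda>0$. For $\mathbf x\in[0,1]^n$, let $s_b(\mathbf x)=\sum_{j\in B_b}x_j$ and

$$M(\mathbf x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_{j=1}^n\big(w_{j0}(1-x_j)+w_{j1}x_j\big).$$

The problem is to minimize, over binary $\mathbf x$,

$$D(\mathbf x)=M(\mathbf x)+\lambda\sum_{b=1}^\beta\big(s_b(\mathbf x)-h_b\big)^2. \tag{1}$$

Let $\mathbf x^*$ be a binary minimizer, and let $H=\lambda\sum_bh_b^2$. The objective in [1] is $D-H$. Its factor 4 analysis adds an offset $\rho=2\lambda\max_bh_b$ for each voxel, so the energy being approximated is

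$$E(\mathbf x)=D(\mathbf x)-H+n\rho=M(\mathbf x)+\lambda\sum_bs_b(\mathbf x)^2+2\lambda\sum_bh_b\big(N_b-s_b(\mathbf x)\big)+\Omega, \tag{2}$$

where $\Omega=n\rho-2\lambda\sum_bh_bN_b\ge0$. We prove three results.

* A deterministic polynomial-time algorithm approximates the same energy $E$ within a factor $4/3$ (Theorem 1).
* For all $\tau>0$ simultaneously, its output approximates $D_\tau=D+\tau H$ within the following factor (Theorem 2):

$$\alpha(\tau)=\begin{cases}1+1/\tau,&0<\tau\le1,\\ 4\tau/(3\tau-1),&\tau\ge1.\end{cases} \tag{3}$$

* Neither $4/3$ nor $\alpha(\tau)$, for rational $\tau$, can be replaced by a smaller constant, even on 3-D grids, provided that Min-UnCut is hard to approximate within every constant (Theorem 3). Given $\mathrm P\ne\mathrm{NP}$, this hardness follows from the Unique Games Conjecture [12]. A recent preprint [13] obtains it without the conjecture.

The approach of [1], like that of [2], replaces each product $x_jx_l$ by $\max(0,x_j+x_l-1)$ and finds a half-integral optimum. The factor 4 in [1] compares the energy after rounding up with the *quadratic* energy of this half-integral point, which may exceed $E(\mathbf x^*)$.

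For example, take one bin with $n\ge2$, $h_1=\lambda=1$ and $M=0$. A point with $p$ ones and $q$ halves has linearized energy $p^2-2p+(p-1)q+2n$. The minimum is $n$, attained only at $q=n$. Rounding up gives $E=n^2$, while $E(\mathbf x^*)=2n-1$.

Rounding *down* does give a factor 2 against $E(\mathbf x^*)$, by the usual half-integrality argument [3]: every linearized term of (2) at most doubles. The example shows that this relaxation cannot certify a smaller constant. Later methods for related energies include [4, 5], but we know of no earlier guarantee below 2.

We use a relaxation that linearizes each square as a whole:

$$\begin{aligned}\min\quad&\sum_{i\sim j}c_{ij}z_{ij}+\sum_j\big(w_{j0}(1-x_j)+w_{j1}x_j\big)+\lambda\sum_b\big(y_b-2h_bs_b+h_b^2\big)\\ \text{s.t.}\quad&|x_i-x_j|\le z_{ij}\quad\forall(i\sim j),\qquad s_b=\sum_{j\in B_b}x_j\quad\forall b,\qquad\mathbf x\in[0,1]^n,\\ &y_b\ge(2k+1)s_b-k(k+1)\quad\forall b,\ \forall k\in\{0,\dots,N_b\}.\end{aligned} \tag{4}$$

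The size of this linear program is linear in the number of voxels, bins and neighboring pairs.

**Lemma 1.** *If $\bar{\mathbf x}$ is part of an optimal solution to (4), then $D(\bar{\mathbf x})\le D(\mathbf x^*)$.*

*Proof.* We have $s^2-\big((2k+1)s-k(k+1)\big)=(s-k)(s-k-1)$. This is non-negative for integer $s$. So $\mathbf x^*$ with $y_b=s_b^2$ is feasible, and the optimum of (4) is at most $D(\mathbf x^*)$.

The same expression is non-positive for $k=\lfloor s\rfloor$. So every feasible solution has $y_b\ge s_b^2$, and the optimum is at least $D(\bar{\mathbf x})$. □

**Rounding.** For $\theta\in[0,1)$, set $x_j^\theta=1$ if $\bar x_j>\theta$ and $x^\theta_j=0$ otherwise. This gives at most $n+1$ distinct binary vectors. The output $\hat{\mathbf x}$ is the one with the least value of $D$. Since $D$, $E$ and $D_\tau$ differ by constants, $\hat{\mathbf x}$ is the best threshold vector for each of them, and Lemma 1 applies to each of them.

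## 2 Obtaining Factor 4/3 Approximation

We bound the best threshold by a random one, treating the MRF terms and the squares separately. Fix $a\in(0,1)$, put $\alpha=1/(1-a)$, and draw $\theta$ uniformly from $[a,1)$. Then

$$\pi_j:=\Pr[x_j^\theta=1]=\alpha\max(0,\bar x_j-a),\qquad \mathbb E[x^\theta_jx^\theta_l]=\min(\pi_j,\pi_l)\le\sqrt{\pi_j\pi_l}. \tag{5}$$

Restricting a random threshold to a subinterval is a familiar device in prize-collecting problems [6, §5.7] and unbalanced cuts [7]. The lemmas of this section and the next hold for every $\bar{\mathbf x}\in[0,1]^n$.

**Lemma 2.** *We have $\mathbb E\,M(\mathbf x^\theta)\le\alpha M(\bar{\mathbf x})$, and $\mathbb E[N_b-s_b(\mathbf x^\theta)]\le\alpha\big(N_b-s_b(\bar{\mathbf x})\big)$ for every bin $b$.*

*Proof.* Since $\int_0^1x_j^\theta\,d\theta=\bar x_j$ and $\int_0^1|x_i^\theta-x_j^\theta|\,d\theta=|\bar x_i-\bar x_j|$,

$$\int_0^1M(\mathbf x^\theta)\,d\theta=M(\bar{\mathbf x}),\qquad\int_0^1\big(N_b-s_b(\mathbf x^\theta)\big)\,d\theta=N_b-s_b(\bar{\mathbf x}).$$

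Both integrands are non-negative, and the density of $\theta$ is at most $\alpha$. □

**Lemma 3.** *If $a=\frac14$, then $\mathbb E[s_b(\mathbf x^\theta)^2]\le\frac43s_b(\bar{\mathbf x})^2$ for every bin $b$.*

*Proof.* The inequality $t-\frac14\le t^2$ gives $\pi_j\le\frac43\bar x_j^2$. By (5), $\mathbb E[x_j^\theta x_l^\theta]\le\frac43\bar x_j\bar x_l$. Now sum over $j,l\in B_b$. □

The same scalar inequality underlies the $4/3$ bound for selfish routing with linear latencies [8]. At $a=\frac14$ the losses in Lemmas 2 and 3 agree, which gives our first result.

**Theorem 1.** *For non-negative weights and targets, any neighborhood graph and any partition into bins, $\hat{\mathbf x}$ is computed in deterministic polynomial time and satisfies*

$$E(\hat{\mathbf x})\le\tfrac43E(\mathbf x^*).$$

*Proof.* Take $a=\frac14$, so that $\alpha=\frac43$. Applying Lemmas 2 and 3 to the terms of (2), and using $\Omega\ge0$, we get

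$$E(\hat{\mathbf x})\le\mathbb E\,E(\mathbf x^\theta)\le\tfrac43E(\bar{\mathbf x}). \tag{6}$$

Lemma 1 gives $E(\bar{\mathbf x})\le E(\mathbf x^*)$. The algorithm solves one linear program and evaluates at most $n+1$ vectors. □

**Remark (graph cuts only).** Suppose that $h_b\le N_b$ for all $b$ and that $h_{\max}=\max_bh_b>0$. Put $N_{\max}=\max_bN_b$. Then $T=\lceil16N_{\max}/(3\varepsilon h_{\max})\rceil$ minimum cuts on the voxel graph give a factor $\frac43+\varepsilon$, by the standard Frank–Wolfe argument [9].

To see this, let $Q=D-M$ and $\mathbf x_0=\mathbf 0$. Let $\mathbf u_t$ be a binary minimizer of $M(\mathbf u)+\nabla Q(\mathbf x_t)\cdot\mathbf u$, found by one minimum cut [10]. Set $\mathbf x_{t+1}=(1-\eta_t)\mathbf x_t+\eta_t\mathbf u_t$ with $\eta_t=2/(t+2)$. With $\Gamma=\lambda\sum_bN_b^2$, convexity of $M$ and expansion of $Q$ give

$$D(\mathbf x_{t+1})\le(1-\eta_t)D(\mathbf x_t)+\eta_t\big[M(\mathbf u_t)+Q(\mathbf x_t)+\nabla Q(\mathbf x_t)\cdot(\mathbf u_t-\mathbf x_t)\big]+\eta_t^2\Gamma.$$

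The bracket is at most $D(\mathbf x^*)$, by the choice of $\mathbf u_t$ and convexity of $Q$. Induction yields $D(\mathbf x_T)-D(\mathbf x^*)\le4\Gamma/(T+2)$. Since $\Gamma\le\lambda nN_{\max}$ and $E(\mathbf x^*)\ge n\rho-H\ge\lambda nh_{\max}$, the claim follows from (6) with $\bar{\mathbf x}=\mathbf x_T$.

## 3 Reducing the Offset

When the structure sought is small, the offset in $E$ is many times larger than $H$, because $n\rho\sum_bh_b\ge2nH$. We therefore analyze the same output under an arbitrary offset $\tau H$. Fix $\tau>0$, and take $\alpha=\alpha(\tau)$ and $a=1-1/\alpha$ in (5). Table 1 lists the quantities we need.

| Range | $\alpha$ | $a$ | $a(1+\tau)$ | $a\tau/(1+\tau)$ |
|---|---|---|---|---|
| $\tau\le1$ | $1+\frac1\tau$ | $\frac1{1+\tau}\ge\frac12$ | $1$ | $a(1-a)$ |
| $\tau\ge1$ | $\frac{4\tau}{3\tau-1}$ | $\frac{1+\tau}{4\tau}$ | $\frac{(1+\tau)^2}{4\tau}\ge1$ | $\frac14$ |

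Table 1: Parameters of the random threshold

The linear and quadratic histogram terms must now be bounded together. Define

$$K=(\alpha-1)(1+\tau)=\alpha a(1+\tau),\qquad d_j=\alpha\bar x_j-\pi_j=\alpha\min(\bar x_j,a).$$

**Lemma 4.** *Every voxel $j$ satisfies $\pi_j+d_j^2/K\le\alpha\bar x_j^2$.*

*Proof.* Write $t=\bar x_j$.

*Case 1: $t\le a$.* The left side equals $\alpha t^2/\big(a(1+\tau)\big)$, and $a(1+\tau)\ge1$.

*Case 2: $t>a$.* The left side equals $\alpha\big(t-a\tau/(1+\tau)\big)$, so we need $t(1-t)\le a\tau/(1+\tau)$. For $\tau\ge1$ this reads $t(1-t)\le\frac14$. For $\tau\le1$ it reads $t(1-t)\le a(1-a)$, which holds because $t>a\ge\frac12$. □

**Lemma 5.** *Every bin $b$ satisfies*

$$\mathbb E\big[(s_b(\mathbf x^\theta)-h_b)^2+\tau h_b^2\big]\le\alpha\big[(s_b(\bar{\mathbf x})-h_b)^2+\tau h_b^2\big].$$

*Proof.* Write $Z=s_b(\mathbf x^\theta)$, $s=s_b(\bar{\mathbf x})$, $h=h_b$ and $d=\sum_{j\in B_b}d_j$, so that $\mathbb EZ=\alpha s-d$. By (5), Cauchy–Schwarz and Lemma 4,

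$$\mathbb E[x_j^\theta x_l^\theta]+\frac{d_jd_l}K\le\sqrt{\pi_j+\frac{d_j^2}K}\,\sqrt{\pi_l+\frac{d_l^2}K}\le\alpha\bar x_j\bar x_l.$$

Summing over $j,l\in B_b$ gives $\mathbb EZ^2\le\alpha s^2-d^2/K$. Hence

$$\mathbb E\big[(Z-h)^2+\tau h^2\big]\le\alpha s^2-2\alpha hs+\Big(2hd-\frac{d^2}K\Big)+(1+\tau)h^2.$$

Finally, $2hd-d^2/K\le Kh^2$ and $K+1+\tau=\alpha(1+\tau)$. □

Lemmas 2 and 5 give $D_\tau(\hat{\mathbf x})\le\mathbb E\,D_\tau(\mathbf x^\theta)\le\alpha(\tau)D_\tau(\bar{\mathbf x})$. With Lemma 1, this proves the following.

**Theorem 2.** *Under the assumptions of Theorem 1, the same vector $\hat{\mathbf x}$ satisfies $D_\tau(\hat{\mathbf x})\le\alpha(\tau)D_\tau(\mathbf x^*)$ for every $\tau>0$. In particular, taking $\tau=1$,*

$$D(\hat{\mathbf x})\le2D(\mathbf x^*)+\lambda\sum_bh_b^2.$$

## 4 Optimality of Approximation

The tightness examples in [1] concern one rounding rule. Here we consider all polynomial-time algorithms. Under the Unique Games Conjecture, Ene, Vondrák and Wu [11] turn linear programming gaps into hardness for a broad class of minimization problems. For our model we give direct reductions, which also work on grids.

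Throughout this section, $(F,\alpha)$ is either $(E,\frac43)$ or $(D_\tau,\alpha(\tau))$ for a fixed rational $\tau>0$, and $a=1-1/\alpha$.

**Example 1 (the gap of the relaxation).** Give all $\beta$ bins the same size $N$ and the same target $h$. Set $w_{j1}=0$ and $w_{j0}=w$, with the values in Table 2.

| $F$ | $h$ | $\lambda$ | $w$ | Cost of a bin with count $s$ |
|---|---|---|---|---|
| $E$ | $\frac N2$ | $\frac1{\beta N^2}$ | $0$ | $\lambda(s^2-Ns+N^2)$ |
| $D_\tau$, $\tau\le1$ | $\frac N2$ | $\frac4{(1+\tau)\beta N^2}$ | $0$ | $\lambda\big(s^2-Ns+\frac{1+\tau}4N^2\big)$ |
| $D_\tau$, $\tau>1$ | $\frac N{1+\tau}$ | $\frac{1+\tau}{\tau\beta N^2}$ | $\lambda(\tau-1)h$ | $\lambda\big(s^2-Ns+\frac\tau{1+\tau}N^2\big)$ |

Table 2: Bin parameters. The last column includes the unary terms and the offset.

With $\mu_b=s_b(\mathbf x)/N$, each row gives

$$F(\mathbf x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+1-\frac a\beta\sum_b4\mu_b(1-\mu_b). \tag{7}$$

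Since $a<1$, a binary vector that cuts an edge of weight 1 has $F>1$. We call the weight 1 edges that we use to force equal labels *ties*.

Take one bin of even size, connected by ties. The binary optimum is 1, whereas the all-$\frac12$ point has value $1-a=1/\alpha$. This point has an integer count, so it has the same value in (4) once the offset is added. The integrality gap of (4) is therefore exactly $\alpha$.

**Example 2 (any graph inside a grid).** Given a weighted graph on nodes $1,\dots,\nu$, take the 6-connected grid of size $\nu\times\nu\times2\ell$. Assign voxel $(k,l,z)$ to *region* $k$ if $z\le\ell$, and to region $l$ otherwise. Each region has $2\ell\nu$ voxels. Region $k$ is connected, since its two halves meet at the edge $(k,k,\ell)\sim(k,k,\ell+1)$.

Make every edge inside a region a tie. For $k<l$, give the edge $(k,l,\ell)\sim(k,l,\ell+1)$ the weight that the graph assigns to $\{k,l\}$. Give all other edges weight 0. Labelings that are constant on regions then correspond to labelings of the graph, with the same cut weight.

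We take $\ell=1$ in the first two rows of Table 2, and $\ell$ equal to the numerator of $1+\tau$ in the third. If bins are unions of regions, all targets are then integers.

**Example 3 (some offset is necessary).** Take an instance of positive 1-in-3-SAT, which is NP-complete [19]. Create a node for each occurrence of a variable, tie the occurrences of each variable together, and apply Example 2. Let the three regions of each clause form a bin whose target is the size of one region. With zero unary terms, $\min D=0$ exactly when the instance is satisfiable. So $D$ itself has no finite approximation factor unless $\mathrm P=\mathrm{NP}$.

We reduce from two gap problems. Each has as input a graph on a vertex set $V$, $|V|\ge2$, with edge weights $\omega_{uv}\ge0$, and a number $\kappa>0$.

**Gap-UnCut$(C)$.** Let $\mathrm{opt}$ be the least total weight of edges left uncut by a bipartition. Distinguish $\mathrm{opt}\le\kappa$ from $\mathrm{opt}>C\kappa$.

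For every constant $C$, this is NP-hard under the Unique Games Conjecture, by the $\eta$ versus $\Omega(\sqrt\eta)$ gap of [12]. The main theorem of the preprint [13] states the same NP-hardness with no hypothesis.

**Gap-Bisection$(C,\zeta)$.** The input also contains a positive probability vector $p$ on $V$. Distinguish the case that some $S$ with $p(S)=\frac12$ has cut weight at most $\kappa$ from the case that every $S$ with $\zeta\le p(S)\le1-\zeta$ has cut weight above $C\kappa$.

For all constants $C$ and $\zeta\in(0,\frac12)$, this is NP-hard under the Small-Set Expansion Hypothesis, with $p$ the normalized degrees [14, Theorem 3.5 with $q=2$; see also Remark 3.4].

Suppose that a deterministic polynomial-time algorithm $\mathcal A$ approximates $F$ within $\alpha-\varepsilon$ on grids with integer targets. We may assume that $\varepsilon\in(0,\frac13]$ is rational. Put

$$\delta=\frac\varepsilon{3\alpha},\qquad\gamma=\frac\delta{2\alpha\kappa}=\frac{\varepsilon}{6\alpha^2\kappa}.$$

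Since $(1-3\delta)(1+\delta)\le1-2\delta$, every instance of the form (7) satisfies

$$\min F\le\frac{1+\delta}\alpha\quad\Longrightarrow\quad\text{the output of }\mathcal A\text{ has }F\le1-2\delta\text{ and cuts no tie.} \tag{8}$$

We represent a positive probability vector $p$ on $V$ by multiplicities. Let $L=\lceil4|V|/\delta\rceil$, $m_v=\lceil Lp_v\rceil$ and $p'_v=m_v/\sum_um_u$. Then $p'(S)\le p(S)+|V|/L$ for every $S$. Applying this also to the complement of $S$ gives

$$|p'(S)-p(S)|\le\delta/4. \tag{9}$$

The first reduction uses the doubled graph of [15] and the partial cuts of [16]. For $\sigma\in\{-1,0,1\}^V$, let $U(\sigma)=\sum_{uv}\omega_{uv}|\sigma_u+\sigma_v|$.

**Lemma 6.** *If $\mathrm{opt}\le\kappa$, then for any positive rational probability vector $p$, one call to $\mathcal A$ on a grid of polynomial size yields $\sigma\in\{-1,0,1\}^V$ with*

$$p(\operatorname{supp}\sigma)\ge\delta+\gamma U(\sigma). \tag{10}$$

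*Proof.* Create nodes $(v,i,+)$ and $(v,i,-)$ for $v\in V$ and $1\le i\le m_v$. For $i>1$, tie $(v,i,\pm)$ to $(v,1,\pm)$. For each edge $uv$, join $(u,1,+)$ to $(v,1,-)$ and $(u,1,-)$ to $(v,1,+)$, both with weight $\gamma\omega_{uv}$. Apply Example 2. For each $(v,i)$, let the two regions $(v,i,\pm)$ form a bin, with the parameters of Table 2.

A labeling that cuts no tie is described by bits $\xi_v^+,\xi_v^-$. Put $\sigma_v=\xi_v^+-\xi_v^-$. Each bin of $v$ has $4\mu_b(1-\mu_b)=|\sigma_v|$, so (7) becomes

$$F=\gamma\sum_{uv}\omega_{uv}\big(|\xi_u^+-\xi_v^-|+|\xi_v^+-\xi_u^-|\big)+1-a\,p'(\operatorname{supp}\sigma). \tag{11}$$

Taking $\sigma\in\{-1,1\}^V$ to be an optimal bipartition gives $F\le2\gamma\kappa+1-a=(1+\delta)/\alpha$. Hence (8) applies.

For the output of $\mathcal A$, the sum in (11) is at least $U(\sigma)$ by the triangle inequality. As $a<1$, we obtain $p'(\operatorname{supp}\sigma)\ge2\delta+\gamma U(\sigma)$. Now (9) gives (10). □

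Next we cover $V$ with such partial cuts by reweighting, and combine them in random order. This follows the covering scheme of Bansal et al. [17] and the rounding of Kleinberg and Tardos [18].

**Lemma 7.** *Given $\mathcal A$, Gap-UnCut$(24\alpha^2/\varepsilon)$ can be decided in polynomial time.*

*Proof.* Run $T=\lceil4\ln|V|/\delta\rceil$ rounds. In round $t$, use the construction of Lemma 6 with $p^t_v$ proportional to $2^{-r_v}$, where $r_v$ counts the earlier rounds whose support contained $v$. Accept if every round yields a vector $\sigma^t$ satisfying (10). By Lemma 6, we accept whenever $\mathrm{opt}\le\kappa$.

Conversely, suppose that we accept. Let $q_t=p^t(\operatorname{supp}\sigma^t)$ and $P=\sum_tq_t$. By (10),

$$P\ge4\ln|V|,\qquad\sum_tU(\sigma^t)\le P/\gamma.$$

Round $t$ multiplies $\sum_v2^{-r_v}$ by $1-q_t/2$. At the end, therefore, $2^{-r_v}\le|V|e^{-P/2}\le e^{-P/4}$. So every vertex lies in at least $P/4$ supports.

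Order the rounds uniformly at random, and give each vertex its first non-zero sign. For an edge $uv$, consider the first round whose support contains $u$ or $v$. This round is uniform among at least $P/4$ rounds. If it has $\sigma_u^t+\sigma_v^t=0$, then it assigns opposite signs to $u$ and $v$, and the edge is cut. Hence

$$\Pr[uv\text{ is uncut}]\le\frac4P\sum_t|\sigma_u^t+\sigma_v^t|.$$

Summing with weights $\omega_{uv}$ gives $\mathrm{opt}\le4/\gamma=24\alpha^2\kappa/\varepsilon$. □

This reduction uses many bins. The next one uses only one.

**Lemma 8.** *Even if $\mathcal A$ has its guarantee only on grids with a single bin, Gap-Bisection$(6\alpha^2/\varepsilon,\ \delta/4)$ can be decided in polynomial time.*

*Proof.* Create $m_v$ tied nodes for each $v$, and join the first nodes of $u$ and $v$ with weight $\gamma\omega_{uv}$. Apply Example 2, put all voxels in one bin, and use Table 2. A labeling that cuts no tie corresponds to a set $S\subseteq V$ and has

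$$F=\gamma\operatorname{cut}(S)+1-4a\mu(1-\mu),\qquad\mu=p'(S).$$

Accept if the output of $\mathcal A$ has $F\le1-2\delta$.

Suppose that $p(S)=\frac12$ and $\operatorname{cut}(S)\le\kappa$. By (9), $4\mu(1-\mu)\ge1-\delta^2/4$. Then $F\le\delta/(2\alpha)+1/\alpha+\delta^2/4\le(1+\delta)/\alpha$, and we accept by (8).

Conversely, if we accept, the output cuts no tie and satisfies $4\mu(1-\mu)\ge2\delta+\gamma\operatorname{cut}(S)$. Thus $\operatorname{cut}(S)\le1/\gamma=6\alpha^2\kappa/\varepsilon$ and $\min(\mu,1-\mu)\ge\delta/2$. By (9), $\delta/4\le p(S)\le1-\delta/4$, which rules out the second case of the gap problem. □

Lemmas 7 and 8, with the hardness results quoted above, give lower bounds that match Theorems 1 and 2.

**Theorem 3.** *Let $(F,\alpha)$ be $(E,\frac43)$, or $(D_\tau,\alpha(\tau))$ for a fixed rational $\tau>0$. Fix a rational $\varepsilon\in(0,\frac13]$, and consider instances on 6-connected 3-D grids with integer targets.*

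*(a) A deterministic polynomial-time $(\alpha-\varepsilon)$-approximation for $F$ puts Gap-UnCut$(24\alpha^2/\varepsilon)$ in $\mathrm P$. It therefore implies $\mathrm P=\mathrm{NP}$, given either the Unique Games Conjecture or the main theorem of [13].*

*(b) Under the Small-Set Expansion Hypothesis, such an approximation implies $\mathrm P=\mathrm{NP}$ even if it applies only to instances with one bin.*
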